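# Learnability of high-dimensional targets by gradient flow under a drifting input distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with two parameters can learn a random $d$-dimensional target by gradient flow (GF) with probability arbitrarily close to 1 (Yarotsky, 2024). We ask what remains of this if the input distribution drifts during training, changing the scalar product on the target space by a relative amount of at most $\eta$. We show that for any $\eta>0$ and any model with $W<d$ parameters, the targets learned under all such drifts have Lebesgue measure zero. Our main result determines how large this set can be. For even $W$, its smallest possible Hausdorff codimension is $\Theta(\eta^{W/2})$, and the largest number of digits of a random target that can be learned with probability $1/2$ is $\Theta(\eta^{-W/2})$. For odd $W$, our bounds have exponents $(W\pm1)/2$. Finally, we show that the obstacle is the variation in time: if the input distribution is unknown but fixed, with a bounded condition number, then two parameters again suffice.

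## 1 Introduction

Space-filling curves and the superposition theorem of Kolmogorov (1957) show that an object with many degrees of freedom can have a low-dimensional description. Maiorov and Pinkus (1999) used the latter to build neural networks of fixed size that approximate all continuous functions. Such results do not say how the parameters are to be found. Yarotsky (2024) showed that, for a suitably designed model, gradient flow can find them.

**Theorem 1** (Yarotsky, 2024, Theorem 6). *Given a Borel probability measure $\mu$ on $\mathbb R^d$ and $\epsilon>0$, there is a $C^\infty$ map $\Phi:\mathbb R^2\to\mathbb R^d$ such that GF on $\frac12\|f-\Phi(w)\|^2$, started at $w=0$, drives the loss to zero for a set of targets $f$ of $\mu$-measure greater than $1-\epsilon$.*

In terms of success probability, two parameters are thus almost as good as $d$, and little is left for a third or a fourth parameter to do. However, the norm in this theorem is the $L^2$ norm of an input distribution, and the model is built around the corresponding notion of orthogonality. Input distributions are rarely known exactly, and they may change during training. The ordinary linear model with $d$ parameters converges regardless of small changes of this kind. This leads to the question:

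> *How much of underparameterized learning survives a small drift of the input distribution, and how does the answer depend on the number of parameters?*

We know of no earlier work on this question. The closest results are the impossibility theorems of Yarotsky (2024), which concern a fixed distribution and allow learnable sets of almost full measure. Drift resembles the relative gradient errors studied in convex optimization (Polyak, 1987; Vasin et al., 2025), where small errors do not prevent gradient descent from converging. Stability of low-dimensional parameterizations is studied by Cohen et al. (2022), and recovery of vectors from few continuous measurements by Krieg et al. (2024). In these two works the parameters need not be produced by an optimization process.

**Our contribution** is as follows. Let $\eta$ denote the size of the drift.

1. For every model with $W<d$ parameters, the targets learned under all drifts have Hausdorff dimension at most $d-c\eta^{\lceil W/2\rceil}$ (Theorem 4). Hence a set of positive Lebesgue measure can be learned under drift if and only if $W\ge d$.
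2. Our main result is a construction that attains dimension at least $d-C\eta^{\lfloor W/2\rfloor}$ (Theorem 5). It matches the first bound for every even $W$. Both bounds have finite-accuracy versions, which show that, for even $W$, each additional pair of parameters multiplies the number of learnable digits by about $1/\eta$ (Corollary 6).
3. Without variation in time there is no such obstacle. One two-parameter model achieves the conclusion of Theorem 1 simultaneously for all scalar products with a given bound on the condition number (Theorem 7).

Section 2 gives the definitions, Sections 3–5 present the three results, and Section 6 lists what remains open. The two longer proofs are in the appendix.

## 2 The setting

Let the target space be a $d$-dimensional subspace of $L^2(\nu)$, where $\nu$ is a reference input distribution. We identify it with $\mathbb R^d$ by choosing an orthonormal basis. A *model* is a map $\Phi:\mathbb R^W\to\mathbb R^d$ with a locally Lipschitz Jacobi matrix $J$.

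Suppose that at time $t$ the inputs are drawn from $\nu_t$, while the target function $f$ stays the same. The square loss is then $\frac12\langle f-\Phi(w),\Sigma_t(f-\Phi(w))\rangle$, where $\Sigma_t$ is the Gram matrix of our basis in $L^2(\nu_t)$. GF takes the form
$$\dot w=J(w)^T\,\Sigma_t\,(f-\Phi(w)),\qquad w(0)=0.\tag{1}$$
For $0<\eta<1$, an *$\eta$-drift* is a measurable family of symmetric matrices with $\|\Sigma_t-I\|\le\eta$. For each drift, (1) has a unique maximal solution, which either exists for all $t\geq 0$ or leaves every bounded set.

For $\varepsilon\ge0$, define
$$F_\Phi(\eta,\varepsilon)=\Big\{f\in\mathbb R^d:\ \inf_t\|f-\Phi(w(t))\|\le\varepsilon\ \text{ for every $\eta$-drift}\Big\}.$$
We call the targets in $F_\Phi(\eta)=F_\Phi(\eta,0)$ *robustly learnable*. This is a worst-case notion: an unfavorable drift may depend on the target. We write $P_\Phi(\eta,\varepsilon)$ for the outer Lebesgue measure of $F_\Phi(\eta,\varepsilon)\cap[0,1]^d$, that is, the success probability for a uniformly random target. Our lower bounds on it come from compact subsets.

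**Examples:**

1. For linear targets $x\mapsto\langle f,x\rangle$ and $\nu=\mathcal N(0,I)$, the matrix $\Sigma_t$ is the second-moment matrix of the inputs. Every $\eta$-drift occurs, with $\nu_t=\mathcal N(0,\Sigma_t)$.
2. For any target space, a reweighting with $|d\nu_t/d\nu-1|\le\eta$ gives an $\eta$-drift. For some target spaces not all matrices arise in this way. Our positive results cover such restricted families, while our negative result concerns the full family.
3. If $W\ge d$, take $\Phi(w)=(w_1,\dots,w_d)$. Then $\|f-\Phi(w(t))\|\le e^{-(1-\eta)t}\|f\|$, so all targets are robustly learnable.

We denote by $w_y(t)$ the solution of (1) with target $y$ and $\Sigma_t\equiv I$. This is ordinary GF. It exists for all $t\ge0$, depends continuously on $y$, and has nonincreasing error $\|y-\Phi(w_y(t))\|$.

## 3 An impossibility result for all underparameterized models

The first observation is that a drift can make GF pursue a wrong target, as long as the error is large compared with the distance between the two targets.

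**Lemma 2.** *Let $f\in F_\Phi(\eta,\varepsilon)$ and $\|y-f\|\le\rho$, where $\rho>0$ and $\rho\ge\eta\varepsilon$. Then $\inf_t\|y-\Phi(w_y(t))\|\le2\rho/\eta$.*

*Proof.* Suppose not, and put $r=f-\Phi(w_y(t))$ and $\xi=y-f$. Then $\inf_t\|r\|>\rho/\eta\ge\varepsilon$. Define
$$\Sigma_t=I+\|r\|^{-2}\big(\xi r^T+r\xi^T-\langle r,\xi\rangle I\big).$$
The eigenvalues of $\Sigma_t-I$ are among $\pm\|\xi\|/\|r\|$ and $-\langle r,\xi\rangle/\|r\|^2$, so this is a continuous $\eta$-drift. Since $\Sigma_tr=r+\xi=y-\Phi(w_y(t))$, the curve $w_y$ solves (1) for the target $f$ and this drift. This contradicts $f\in F_\Phi(\eta,\varepsilon)$. ∎

Yarotsky (2024, Theorem 4), following DeVore et al. (1989), used the Borsuk–Ulam theorem to show that a $W$-sphere of targets cannot be learned. To obtain the right exponent we need an obstruction of about half that dimension. The next lemma is a form of the van Kampen–Flores theorem (see Grünbaum, 1969; Matoušek, 2003, Chapter 5). We include the standard argument.

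**Lemma 3.** *Let $1\le W<d$ and $m=\lceil W/2\rceil$. There is a compact connected $m$-dimensional polyhedron $X\subset\mathbb R^d$ containing $0$ such that every continuous map $\phi:X\to\mathbb R^W$ identifies two points at distance at least $6$.*

*Proof.* If $W=2m$, take $m+1$ groups of three vertices. If $W=2m-1$, take $m$ groups of three and one group consisting of a single vertex. The simplices of $X$ are the sets with at most one vertex from each group. This complex is connected and $m$-dimensional.

For even $W$, it embeds linearly in $\mathbb R^{W+1}$ by general position. For odd $W$, it is a cone over an $(m-1)$-complex, which embeds in $\mathbb R^W$, so again $X$ embeds in $\mathbb R^{W+1}$. Translate and rescale so that $0\in X$ and disjoint simplices are at least $6$ apart.

Consider the real functions $z$ on the vertices that have median zero on every triple. Factoring out the constants on each triple gives an odd homeomorphism from this set to $\mathbb R^{W+2}$. The positive and negative parts $z^\pm$ are supported on disjoint, possibly empty, simplices. Using barycentric coordinates, put
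$$G(z^\pm)=\|z^\pm\|_1\big(1,\phi(z^\pm/\|z^\pm\|_1)\big)\in\mathbb R^{W+1},\qquad G(0)=0.$$
The map $z\mapsto G(z^+)-G(z^-)$ is odd and continuous, so by Borsuk–Ulam it vanishes at some $z\ne0$. Then $\|z^+\|_1=\|z^-\|_1>0$, and $\phi$ takes the same value at the two points $z^\pm/\|z^\pm\|_1$. ∎

Together, the lemmas force holes in the learnable set at every scale. As in the theory of porous sets (Koskela and Rohde, 1997), this lowers its dimension.

**Theorem 4.** *Let $1\le W<d$ and $m=\lceil W/2\rceil$. There is $c=c(W)>0$ such that for every model $\Phi:\mathbb R^W\to\mathbb R^d$, every $\eta\in(0,1)$ and every $\varepsilon\in(0,1]$,*
$$P_\Phi(\eta,\varepsilon)\le(1+2\eta)^d\,\varepsilon^{c\eta^m},\qquad \dim_HF_\Phi(\eta)\le d-c\eta^m.$$
*In particular, $F_\Phi(\eta)$ has Lebesgue measure zero.*

*Proof.* We also allow $\varepsilon=0$. Let $K$ be the intersection of $F_\Phi(\eta,\varepsilon)$ with a unit cube, assumed nonempty, and let $K_\rho$ be its open $\rho$-neighborhood. Fix a positive $\rho\ge\eta\varepsilon$ and a point $x\in K_{\rho/2}$.

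We claim that $X'=x+(\rho/\eta)X$ is not contained in $K_\rho$. Otherwise, by Lemma 2, for each $y\in X'$ the error $\|y-\Phi(w_y(t))\|$ eventually drops below $3\rho/\eta$. The error is continuous in $y$ and monotone in $t$, so by compactness one time $T$ works for all $y\in X'$. The continuous map $y\mapsto w_y(T)$ then identifies only points at distance less than $6\rho/\eta$, contrary to Lemma 3.

Being connected, $X'$ therefore contains a point at distance exactly $3\rho/4$ from $K$. Fix an $\eta/5$-net of $X$ with $N\le c^{-1}\eta^{-m}$ points. For some point $z$ of this net, $x+(\rho/\eta)z\in K_\rho\setminus K_{\rho/2}$. Since $x$ was arbitrary, $K_{\rho/2}$ is covered by $N$ translates of $K_\rho\setminus K_{\rho/2}$. Taking volumes gives
$$|K_{\rho/2}|\le\tfrac N{N+1}|K_\rho|\le2^{-1/N}|K_\rho|.$$
Starting from $|K_\eta|\le(1+2\eta)^d$, we obtain
$$|K_{\eta2^{-j}}|\le(1+2\eta)^d\,2^{-j/N}\qquad\text{whenever }j\ge1\text{ and }2^{1-j}\ge\varepsilon.$$
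If $\varepsilon>0$, the largest such $j$ gives the probability bound. If $\varepsilon=0$, the estimate holds for all $j$, so $K$ has upper Minkowski dimension at most $d-1/N$. Countably many unit cubes cover $\mathbb R^d$, which gives the Hausdorff dimension bound. ∎

## 4 Optimal learning under drift with an even number of parameters

The proof of Theorem 4 uses very little about gradient flow. Nevertheless, our main result shows that its exponent is attained whenever $W$ is even.

**Theorem 5** (Appendix A). *Let $2\le W<d$ and $m=\lfloor W/2\rfloor$. There are $C,\eta_0>0$, depending only on $d$, such that for each $\eta\in(0,\eta_0]$ some $C^\infty$ model $\Phi:\mathbb R^W\to\mathbb R^d$ satisfies*
$$P_\Phi(\eta,\varepsilon)\ge(1-\sqrt\eta)\,\varepsilon^{C\eta^m}\ \text{ for all }\varepsilon\in(0,1],\qquad \dim_HF_\Phi(\eta)\ge d-C\eta^m.$$

Define the *number of learnable digits* $N_W(\eta)$ as the supremum of $\log_{10}(1/\varepsilon)$ over all $\varepsilon\in(0,1]$ for which some $W$-parameter model has $P_\Phi(\eta,\varepsilon)\ge1/2$. Theorems 4 and 5 immediately give the following.

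**Corollary 6.** *Fix $d$ and an even $W$ with $2\le W<d$. As $\eta\to0$,*
$$d-\sup_\Phi\dim_HF_\Phi(\eta)=\Theta(\eta^{W/2}),\qquad N_W(\eta)=\Theta(\eta^{-W/2}).$$

**Example:** Consider linear regression in dimension $d=7$ with a drifting covariance. The best models with 2, 4 and 6 parameters learn on the order of $\eta^{-1}$, $\eta^{-2}$ and $\eta^{-3}$ digits of the coefficients, respectively. Seven parameters learn them exactly.

We now sketch the proof of Theorem 5. From Yarotsky (2024) we borrow two ideas: one parameter $u$ serves as a clock, and the coordinates of the target are refined in cyclic order. The other $2m-1$ parameters form a memory $v$, into which GF reads the decimal digits of $f$.

Under drift, a digit cannot be read reliably if the coordinate is within a relative distance of order $\eta$ from the boundary between two decimal cells. Call such a coordinate *ambiguous*. Discarding all targets with an ambiguous coordinate would cost a fraction of order $\eta$ at each step. Instead, we let the record of an ambiguous coordinate lie anywhere between the codes of the two cells, until a later reading decides between them. We give up only when $m$ coordinates are ambiguous at once. This costs a fraction of order $\eta^m$.

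The possible records then form a complex of dimension $m-1$, and a generic linear map embeds it in $\mathbb R^{2m-1}$. With the clock, this accounts for the $2m$ parameters. One linear map serves at all scales, provided that the codes of subcells are very close to the code of their parent. Such codes are familiar from the inner functions of the superposition theorem (Kolmogorov, 1957; Sprecher, 1965).

It remains to make GF carry out this procedure. We keep the output deliberately offset from the target, so that a descent direction $b$ is known whatever the drift does. Adding $-\Psi(v)b$ to the model then acts on the memory like a potential $\Psi$ of unknown but positive strength. One such potential protects the other coordinates while a digit is read. Another removes the small errors left by the reading.

## 5 Input distributions that are unknown but fixed

A drifting distribution is both unknown and variable. The next theorem shows that lack of knowledge alone does not cause the failure in Theorem 4, even when the uncertainty is large.

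**Theorem 7** (Appendix B). *Let $d\ge2$ and $\kappa\ge1$, and let $K\subset\mathbb R^d$ be compact and totally disconnected. There is a $C^\infty$ model $\Phi:\mathbb R^2\to\mathbb R^d$ such that $\Phi(w(t))\to f$ for every $f\in K$ and every constant positive definite $\Sigma_t\equiv\Sigma$ of condition number at most $\kappa$.*

For any Borel probability measure $\mu$, we can choose such a $K$ with $\mu(K)>1-\epsilon$. Indeed, remove a countable dense family of $\mu$-null hyperplanes perpendicular to each axis, and use inner regularity. Thus Theorem 1 follows from the case $\kappa=1$.

The proof views the second parameter as a control system that depends on the unknown pair $(f,\Sigma)$, in the spirit of ensemble control (Li and Khaneja, 2009; Agrachev et al., 2016). By combining gradients taken at different points, this parameter computes a function of $f$ from which $\Sigma$ almost cancels. The cancellation requires $\Sigma$ to be the same at all these points.

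Some bound on the condition number is necessary. Suppose that $r=f-\Phi(0)$ has a nonzero component $y$ orthogonal to the range of $J(0)$. The matrix $\Sigma=I-rr^T/\|r\|^2+yy^T/\|y\|^2$ is positive definite and sends $r$ to $y$, so GF does not move. Hence the targets learned for *all* $\Sigma$ lie in an affine subspace of dimension at most $W$.

## 6 Discussion

**Main takeaways.** Two parameters can learn most $d$-dimensional targets when the input distribution is fixed, whether or not it is known exactly. Under an arbitrarily small worst-case drift, learning a set of positive Lebesgue measure requires $d$ parameters. Between these extremes, parameters buy tolerance to drift: for even $W$, the number of learnable digits has order $\eta^{-W/2}$. The factor $1/2$ arises because a general $n$-dimensional complex needs $2n+1$ dimensions to embed.

**Open questions.**

*Odd numbers of parameters.* For odd $W\ge3$ our bounds differ by one power of $\eta$, and we do not know whether either is sharp. For $W=3$, the optimal codimension lies between $c\eta^2$ and $C\eta$. The gap corresponds to the parameter spent on the clock.

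*Random drift.* The drift in Lemma 2 depends on the target. Theorem 4 does not address drifts drawn independently of it.

*Constants and regularity.* We have not optimized the dependence on $d$, and we impose no bounds on the derivatives of $\Phi$ or on the training time. It would be interesting to know whether such bounds change the exponent.

## A Proof of Theorem 5

An unused parameter does not affect GF, so we may assume $W=2m$. Put $n=m-1$ and write $w=(u,v)\in\mathbb R\times\mathbb R^{2n+1}$. Note that $d\ge3$. With $g=\Sigma_t(f-\Phi(w))$, equation (1) reads
$$\dot u=\langle\partial_u\Phi,g\rangle,\qquad\dot v=(\partial_v\Phi)^Tg.$$
The construction proceeds in steps $k=1,2,\dots$, and step $k$ reads one digit of the coordinate $i_k\equiv k\pmod d$. Within a step, unnamed constants may depend on $k$ and on earlier choices, but never on the target or the drift.

**Offsets and descent directions.** Let
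$$\lambda=10^{-1/d},\qquad b_i=(1,\dots,1)-e_i,\qquad\gamma_k=R\lambda^kb_{i_k},$$
where $R$ is fixed below. Define $\gamma_s$ for real $s\ge1$ by linear interpolation. We have $\langle b_i,b_j\rangle\ge d-2>0$. For $s\in[k,k+1]$ we also have
$$\langle\gamma_s,\gamma_k-\gamma_{k+1}\rangle\ge\langle\gamma_{k+1},\gamma_k-\gamma_{k+1}\rangle=R^2\lambda^{2k+1}\big(d-2-\lambda(d-1)\big)>0,$$
because $(1-\frac1{d-1})^d\ge\frac18>\frac1{10}$. By homogeneity and compactness, there is $c_0=c_0(d)>0$ such that
$$\langle g,b_j\rangle\ge c_0R\lambda^k\ \text{ for all }j,\qquad\langle g,\Delta\rangle\ge0\tag{2}$$
whenever $s\in[k,k+1]$ and the vectors $g,\Delta$ are within $c_0R\lambda^k$ of $\gamma_s$ and $(\gamma_k-\gamma_{k+1})/2$, respectively.

Set $C_0=32\sqrt d$, $R=4C_0/c_0$ and $C_1=2C_0+R\sqrt d$, and assume $\eta\le2C_0/C_1$. Suppose that at some point
$$\Phi=E-\gamma_s,\qquad s\in[k,k+1],\qquad\|E-f\|\le2C_0\lambda^k.\tag{3}$$
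Then at this point, for every drift,
$$\|f-\Phi\|\le C_1\lambda^k,\qquad\|g-(f-\Phi)\|\le\eta C_1\lambda^k.\tag{4}$$
In particular $\|g-\gamma_s\|\le4C_0\lambda^k=c_0R\lambda^k$, so (2) applies.

Let $\delta=10^{-p-1}$ be the least power of ten with $\delta\ge40C_1\eta$. We take $\eta_0$ small enough that $p\ge1$.

**Cells and codes.** For each coordinate, begin with the three *cells* $[-1,0],[0,1],[1,2]$, and give them the *codes* $-1,0,1$. At step $k$, divide every cell of coordinate $i_k$ into ten equal closed cells. If the parent has code $\kappa$, its children receive the codes $\kappa,\kappa+h_k,\dots,\kappa+9h_k$ from left to right.

Here $h_k>0$ is rational, and $10h_k$ is smaller than all gaps between existing codes of any one coordinate and smaller than the number $\beta$ in Lemma 8 below. Thus the codes are ordered like the cells, and their gaps after step $k$ are at least $h_k$. If $r_{k,j}$ is the cell length of coordinate $j$ after step $k$, then
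$$\lambda^k/10\le r_{k,j}\le r_{k-1,j}\le10\lambda^k.$$

For $f\in[0,1]^d$ and $k\ge0$, the *window* $(f_j-\delta r_{k,j},f_j+\delta r_{k,j})$ meets either one cell or two adjacent cells. In the second case, coordinate $j$ is *ambiguous*. Let $I_{k,j}(f)$ be the convex hull of the codes of the cells met, and put
$$\sigma_k(f)=\prod_jI_{k,j}(f),\qquad G_k=\{f\in[0,1]^d:\dim\sigma_{k'}(f)\le n\text{ for }0\le k'\le k\}.$$
The sets $G_k$ are compact and decreasing. Since windows shrink, $I_{k,j}(f)$ lies within $9h_k$ of $I_{k-1,j}(f)$.

Let $\mathcal X_k$ be the finite family of boxes of dimension at most $n$ whose factors are codes, or segments between consecutive codes, after step $k$. It is closed under nonempty intersections and contains $\sigma_k(f)$ for $f\in G_k$. Let $X_k$ be the union of these boxes.

**The memory.** Fix a $(2n+1)\times d$ matrix $A$ with columns $a_j$ and entries algebraically independent over $\mathbb Q$. Any $2n+1$ columns are linearly independent.

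Moreover, $A$ is injective on each $X_k$. Indeed, a difference $\theta$ of two points of $X_k$ has rational coordinates outside some set $S$ of $2n$ indices. If $A\theta=0$, then $\sum_{j\notin S}\theta_j\det(A_S,a_j)=0$. Algebraic independence gives $\theta_j=0$ for $j\notin S$, and then $\theta=0$.

After step $k$, the memory $v$ will be close to $A\sigma_k(f)$. During the step we need to decode it on a slightly larger set. Write $i=i_k$. Let $Z$ consist of the points $\theta\in\mathbb R^d$ for which at most $n$ of the coordinates $\theta_j$, $j\ne i$, are not codes. Put
$$Z(\beta)=\{\theta\in Z:\operatorname{dist}(\theta,X_{k-1})\le\beta\}.$$
These sets are compact and do not depend on $h_k$. The next lemma is related to the fact that the product of an $n$-polyhedron with a segment embeds in $\mathbb R^{2n+1}$ (Repovš et al., 1995).

**Lemma 8.** *There is $\beta>0$ such that for every $\alpha>0$ there are $\rho>0$ and a smooth map $\vartheta:\mathbb R^{2n+1}\to\mathbb R^d$ with the following property. If $\theta\in Z(\beta)$ and $\|v-A\theta\|\le\rho$, then $\|\vartheta(v)-\theta\|\le\alpha$ and $D\vartheta(v)a_i=e_i$.*

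*Proof.* For small $\beta$, the map $A$ is injective on $Z(3\beta)$. Otherwise, there would be a sequence of pairs of distinct points of $Z$ with equal images, converging to a pair of points of $X_{k-1}$. The two limits coincide, by injectivity on $X_{k-1}$. But sufficiently close points of $Z$ differ in at most $2n+1$ coordinates, so distinct such points have distinct images.

Let $\vartheta^0(v)$ be the lexicographically least minimizer of $\|v-A\theta\|$ over $Z(3\beta)$. This is a bounded Borel map. We may assume $\alpha\le\beta$. Choose $\rho$ so that points of $Z(3\beta)$ whose images are within $6\rho$ of each other are within $\alpha$ of each other. If $\theta\in Z(\beta)$ and $\|v-A\theta\|<3\rho$, then all minimizers for $v$ lie within $\alpha$ of $\theta$, and hence in $Z(2\beta)$.

Suppose that $v$ and $v+ta_i$ both lie in the open $3\rho$-neighborhood of $AZ(\beta)$, with $|t|\le\beta$. Translation by $\pm te_i$ takes a minimizer for either point to a competitor for the other, with the same value. Thus the two sets of minimizers are translates, and $\vartheta^0(v+ta_i)=\vartheta^0(v)+te_i$. We obtain $\vartheta$ by convolving $\vartheta^0$ with a smooth probability density supported in the ball of radius $\rho$. ∎

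**Blocks.** A *block of step $k$* is a map $\Phi=E-\gamma$ with offset $\gamma\in\{\gamma_k,\gamma_{k+1/2}\}$. We require that $E$ be smooth on an open slab containing $[0,L]\times\mathbb R^{2n+1}$, where $L\ge1$, and that $\partial_uE$ be everywhere a positive multiple of $b_{i_k}$.

We say that the block *takes $(\sigma_{k'},\rho)$ to $(\sigma_k,\rho')$* if the following holds for every $f\in G_k$ and every drift. Each trajectory starting at $u=0$ with $\operatorname{dist}(v,A\sigma_{k'}(f))\le\rho$ reaches $u=L$, satisfies $\|E-f\|\le C_0\lambda^k$ all along the way, and arrives with $\operatorname{dist}(v,A\sigma_k(f))\le\rho'$.

**Lemma 9** (reading a digit). *For every $\rho'>0$, there are $\rho>0$ and a block with offset $\gamma_k$ that takes $(\sigma_{k-1},\rho)$ to $(\sigma_k,\rho')$.*

*Proof.* Choose $0<\alpha\le h_k/4$ with $2\alpha\|a_i\|\le\rho'/2$. Take $\vartheta$ from Lemma 8, and choose $\rho\le\rho'/4$ so that the lemma holds with radius $2\rho$.

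For each $j$, choose a smooth $q_j:\mathbb R\to(-1,2)$ with $q_j'>0$ such that
$$q_j(\kappa-\alpha)=\xi+\delta r_{k,j}/2,\qquad q_j(\kappa+\alpha)=\xi'-\delta r_{k,j}/2$$
for every cell $[\xi,\xi']$ with code $\kappa$ after step $k$. Put $P(v)=(q_j(\vartheta_j(v)))_{j=1}^d$. With an orthonormal basis $z_1,\dots,z_{2n}$ of $a_i^\perp$, define
$$E(u,v)=P(v)+\lambda^k\Big(\frac uL+\frac1{2n+1}\sum_{l=1}^{2n}\sin(\omega\langle v,z_l\rangle)\Big)b_i.$$
We will choose first $\omega$ and then $L$ large.

Let the initial memory $v^0$ be within $\rho$ of $A\theta^0$, where $\theta^0\in\sigma_{k-1}(f)$. Write
$$v=v^0+(x-\theta_i^0)a_i+y,\qquad y\perp a_i.$$
Let $I=I_{k,i}(f)$, and let $\hat I$ be the convex hull of $I\cup I_{k-1,i}(f)$. Consider the region
$$0\le u\le L,\qquad\|y\|\le\rho,\qquad\operatorname{dist}(x,\hat I)\le3\alpha.$$
In this region, the point $\theta$ obtained from $\theta^0$ by replacing its $i$-th coordinate with $x$ belongs to $Z(\beta)$, since $9h_k+3\alpha\le\beta$. Also $\|v-A\theta\|\le2\rho$, so Lemma 8 applies.

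Consequently $\vartheta_i$ is within $4\alpha\le h_k$ of $\hat I$, and every other $\vartheta_j$ is within $\alpha$ of $I_{k,j}(f)$. Each $P_j(v)$ therefore lies in a cell of step $k-1$ that meets the window of that step, or in an adjacent cell. This gives $|P_j(v)-f_j|\le30\lambda^k$, and hence $\|E-f\|\le C_0\lambda^k$. So (2) and (4) hold in the region. We now examine the three components of the motion.

*The clock.* The velocity $\dot u=\lambda^k\langle b_i,g\rangle/L$ lies between two positive constant multiples of $1/L$.

*Motion orthogonal to $a_i$.* We have
$$\frac d{dt}\langle v,z_l\rangle=\frac{\lambda^k\omega}{2n+1}\langle b_i,g\rangle\cos(\omega\langle v,z_l\rangle)+O(1),$$
where the last term is bounded independently of $\omega$ and $L$. For large $\omega$, this derivative has the sign of the cosine wherever the cosine has absolute value at least $1/2$. Hence $\langle v,z_l\rangle$ cannot move more than $2\pi/\omega$ from its initial value. Choose $\omega$ so that this gives $\|y\|\le\rho/2$.

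*Motion along $a_i$.* The sine terms are constant along $a_i$, and $D\vartheta\,a_i=e_i$. Therefore
$$\|a_i\|^2\dot x=q_i'(\vartheta_i(v))\,g_i.$$
The $i$-th coordinates of $b_i$ and $\gamma_k$ vanish. By (4) and the choice of $\delta$,
$$|g_i-(f_i-P_i(v))|\le\delta r_{k,i}/4.$$
Suppose that $x\le\min I-2\alpha$, so that $\vartheta_i\le\min I-\alpha$. The cell with code $\min I$ begins at or before $f_i-\delta r_{k,i}$. Hence $P_i(v)\le f_i-\delta r_{k,i}/2$, and $g_i\ge\delta r_{k,i}/4$. Thus $\dot x$ is bounded below by a positive constant independent of $L$. Symmetrically, $\dot x$ is bounded above by a negative constant when $x\ge\max I+2\alpha$.

It follows that the trajectory can leave the region only through $u=L$, and it does so after a time of order $L^2$. For large $L$, by that time $x$ has entered the $2\alpha$-neighborhood of $I$, which it cannot leave. The final distance from $v$ to $A\sigma_k(f)$ is at most $2\rho+2\alpha\|a_i\|\le\rho'$. ∎

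Reading needs a more accurate input than it returns. The next block restores the accuracy. It must pull $v$ towards the correct set $A\sigma_k(f)$ without knowing which set that is.

**Lemma 10** (cleaning the memory). *There is $\rho_1>0$ such that, for every $\rho_2\in(0,\rho_1]$, some block with offset $\gamma_{k+1/2}$ takes $(\sigma_k,\rho_1)$ to $(\sigma_k,\rho_2)$.*

*Proof.* For $\tau\in\mathcal X_k$, let $D_\tau(v)=\operatorname{dist}(v,A\tau)$. This function is $C^1$ outside $A\tau$, with unit gradient. By injectivity, $A\sigma\cap A\tau=A(\sigma\cap\tau)$ for $\sigma,\tau\in\mathcal X_k$.

By the bound of Hoffman (1952), the distance to a nonempty intersection of two convex polyhedra is at most a constant times the larger of the distances to them. So there is $M\ge2$ such that
$$D_{\sigma\cap\tau}\le\tfrac M2\max(D_\sigma,D_\tau)\qquad\text{whenever }\sigma\cap\tau\ne\varnothing.\tag{5}$$
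Put $M_\tau=2M^{n-\dim\tau}$ and $B=4M^n|\mathcal X_k|$. Choose smooth functions $\phi_\tau$ with $0\le\phi_\tau'\le1$ that vanish on $[0,\frac12]$, have derivative $1$ on $[1,M_\tau]$, and are constant on $[2M_\tau,\infty)$. Define
$$\Psi(\rho,v)=\rho\sum_{\tau\in\mathcal X_k}B^{n-\dim\tau}\phi_\tau(D_\tau(v)/\rho).$$
Then $|\Psi|\le C'\rho$ and $|\partial_\rho\Psi|\le C'$, with $C'$ independent of $\rho$. We claim that for all small $\rho$ and every $\sigma\in\mathcal X_k$,
$$\langle\nabla_v\Psi,\nabla D_\sigma\rangle\ge\frac1{4M^n}\qquad\text{where }\rho\le D_\sigma\le2\rho.\tag{6}$$

For $\tau\subset\sigma$, the nearest-point inequality for the convex set $A\sigma$ gives $\langle\nabla D_\tau,\nabla D_\sigma\rangle\ge D_\sigma/D_\tau$. So these terms contribute nonnegatively. Among the boxes $\tau\subset\sigma$ with $D_\tau\le M_\tau\rho$, which include $\sigma$, choose $\tau_*$ of least dimension. Its contribution is at least $B^{n-\dim\tau_*}/(2M^n)$.

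A box $\tau\not\subset\sigma$ contributes only if $D_\tau<2M_\tau\rho$. For small $\rho$, this forces $\sigma\cap\tau\ne\varnothing$. Since $\dim(\sigma\cap\tau)<\dim\tau$, inequality (5) gives
$$D_{\sigma\cap\tau}\le MM_\tau\rho\le M_{\sigma\cap\tau}\rho.$$
By the choice of $\tau_*$, we conclude that $\dim\tau>\dim\tau_*$. All such boxes together contribute at least
$$-|\mathcal X_k|B^{n-\dim\tau_*-1}=-B^{n-\dim\tau_*}/(4M^n).$$
This proves (6). On any compact range of small positive $\rho$, a sufficiently narrow mollification in $v$ makes $\Psi$ smooth, preserves the bounds involving $C'$, and preserves (6) with $8M^n$ in place of $4M^n$. We use this smooth version on $[\rho_2,\rho_1]$.

Fix a smooth map $P$ and $\rho_0>0$ such that $\|P(v)-f\|\le30\sqrt d\,\lambda^k$ whenever $f\in G_k$ and $D_{\sigma_k(f)}(v)\le\rho_0$. Any one of the maps $P$ constructed in Lemma 9 will do. Set
$$E(u,v)=P(v)+\big(\lambda^ku/L-\Lambda\Psi(\rho(u),v)\big)b_i,\qquad\rho(u)=\rho_1+(\rho_2-\rho_1)u/L.$$
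For $\sigma=\sigma_k(f)$, we have, outside $A\sigma$,
$$\dot D_\sigma=\langle\nabla D_\sigma,DP^Tg\rangle-\Lambda\langle\nabla_v\Psi,\nabla D_\sigma\rangle\langle b_i,g\rangle.$$
Choose $\Lambda$ so large that the right side is at most $-1$ wherever $D_\sigma\le\rho_0$ and (2), (4) and the mollified form of (6) hold. This choice does not depend on $\rho_1$, $\rho_2$ or $L$. Next choose $\rho_1\le\rho_0/2$ so small that (6) holds for $\rho\le\rho_1$ and $\Lambda C'\rho_1\le\lambda^k/2$.

Now $\partial_uE$ equals $b_i$ times a number between $\lambda^k/(2L)$ and $3\lambda^k/(2L)$. In the region $D_\sigma\le2\rho(u)$ we have $\|E-f\|\le C_0\lambda^k$, so (2) and (4) do hold there. Thus $\dot u$ is positive and of order $1/L$, and $|\frac d{dt}\rho(u)|<1$ for large $L$. Consequently $D_\sigma-\rho(u)$ decreases wherever $\rho(u)\le D_\sigma\le2\rho(u)$. The inequality $D_\sigma\le\rho(u)$ therefore persists until $u=L$. ∎

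**Assembling the model.** For every $k$, first take the radius $\rho_1$ from Lemma 10. Then take a reading block with output radius $\rho_1/2$. Finally, choose the output radius of each cleaning block to be at most half the input radius of the next reading block. Place the blocks along the $u$-axis, alternating reading and cleaning, with narrow gaps between them. The first reading block starts at $u=0$, and we use its formula also for $u<0$.

Consider a gap $[u_0,u_0+\ell]$ following a block of step $k$. For small $\ell$, both adjacent blocks $\Phi_\pm=E_\pm-\gamma_\pm$ are defined on it. Put
$$\Phi=(1-\chi)\Phi_-+\chi\Phi_+,\qquad\chi=\chi\big((u-u_0)/\ell\big),$$
where $\chi$ is smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Since each block has length at least $1$, this defines a $C^\infty$ model on all of $\mathbb R^W$.

Suppose that $f\in G_{k'}$, where $k'$ is the step of the next block, and that its trajectory reaches the gap with memory $v^*$. This is an admissible initial memory for the next block. Hence both $E_-$ and $E_+$, evaluated at $v^*$ and at their respective ends of the gap, are within $C_0\lambda^k$ of $f$. By uniform continuity, they are within $2C_0\lambda^k$ of $f$ throughout the gap, provided that $\ell$ is small and $v$ stays in a small fixed ball around $v^*$. So (3) holds there. We have
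$$\partial_u\Phi=(1-\chi)\partial_uE_-+\chi\,\partial_uE_++\ell^{-1}\chi'\Big(\frac{\gamma_k-\gamma_{k+1}}2+E_+-E_-\Big).$$
Since $\|E_+-E_-\|\le4C_0\lambda^k$, inequality (2) shows that the last term contributes nonnegatively to $\dot u$. The first two terms contribute at least a positive constant independent of $\ell$. Also, $\|\dot v\|$ is bounded independently of $\ell$. The trajectory therefore crosses the gap while $v$ changes by $O(\ell)$. For small $\ell$, it arrives within the input radius of the next block.

Initially $v=0\in A\sigma_0(f)$. By induction and (4),
$$G_k\subset F_\Phi(\eta,C_1\lambda^k)\quad(k\ge1),\qquad\bigcap_kG_k\subset F_\Phi(\eta).\tag{7}$$

**The success probability.** Regard the decimal expansion of $f$ as a word in the alphabet $\{0,\dots,9\}^d$. Call a word of length $p$ *forbidden* if at least $m$ of its $d$ coordinate strings consist entirely of zeros or entirely of nines. The fraction of forbidden words is at most
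$$\zeta=\binom dm(2\cdot10^{-p})^m=O(\eta^m).$$
Since $p=O(\log(1/\eta))$, we may assume $p\zeta\le1/4$. Call a word *admissible* if it contains no forbidden block of consecutive letters.

If a coordinate is ambiguous at cell length $10^{-l}$, its digits in positions $l+1,\dots,l+p+1$ are all zeros or all nines. At any step, all cell lengths belong to $\{10^{-l},10^{-l-1}\}$ for some $l$. Thus $m$ ambiguous coordinates produce a forbidden word in positions $l+2,\dots,l+p+1$. Consequently, for $l\ge1$, the set $G_{ld}$ contains the decimal cube of every admissible word of length $l+p$.

We count these words by a standard induction (compare Rosenfeld, 2020). Let $\pi_j$ be the fraction of admissible words of length $j$. For $j<p$ it equals $1$. A word that first becomes inadmissible at its last letter is an admissible word followed by a forbidden one, so
$$\pi_{j+1}\ge\pi_j-\zeta\pi_{j+1-p}\qquad(j+1\ge p).$$
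It follows by induction that $\pi_{j+1}\ge(1-2\zeta)\pi_j$, because the earlier instances give $\pi_{j+1-p}\le(1-2\zeta)^{1-p}\pi_j\le2\pi_j$. Hence
$$\pi_j\ge(1-2\zeta)^j\ge10^{-2\zeta j}.\tag{8}$$
Take $l=\lceil\log_{10}(C_1/\varepsilon)\rceil$. For small $\eta$, (7) and (8) give
$$P_\Phi(\eta,\varepsilon)\ge\pi_{l+p}\ge10^{-2\zeta(p+1+\log_{10}C_1)}\varepsilon^{2\zeta}\ge(1-\sqrt\eta)\,\varepsilon^{2\zeta}.$$

**The Hausdorff dimension.** We use an argument of Furstenberg (1967). The infinite admissible words form a compact set, and they represent points of $F_\Phi(\eta)$. Let $s>\dim_HF_\Phi(\eta)$. A set of diameter about $10^{-j}$ meets boundedly many decimal cubes of side $10^{-j}$. Therefore the infinite admissible words can be covered by finitely many cylinders, given by prefixes of lengths $j_1,\dots,j_N$ with $\sum_a10^{-sj_a}<1$.

By compactness, every sufficiently long admissible word begins with one of these prefixes. Its remainder is again admissible. Thus every finite admissible word is a concatenation of these prefixes followed by a word of bounded length. Summing a geometric series gives $\sum_j\pi_j10^{(d-s)j}<\infty$, and (8) forces $s>d-2\zeta$. Hence $\dim_HF_\Phi(\eta)\ge d-2\zeta$. ∎

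## B Proof of Theorem 7

Multiplying $\Sigma$ by a positive number only rescales time. So we may assume that $\Sigma$ belongs to the compact set $\mathcal S=\{\Sigma:I\preceq\Sigma\preceq\kappa I\}$.

**A tree of descending paths.** Call a path $c(s)$ *descending* for a compact set $K'\subset K$ if
$$\langle c'(s),\Sigma(f-c(s))\rangle>0\qquad\text{for all }f\in K',\ \Sigma\in\mathcal S.$$
Put $\theta=1/(10\kappa)$. A *node* consists of a compact set $K'\subset K$, a point $f_0\in K'$ and a point $c_0$ such that $r=\|f_0-c_0\|>0$ and $\operatorname{diam}K'\le\theta r$. For the root, take $K'=K$ and $c_0$ far away.

At a node, if $\|x-c_0\|\le\theta r$ and $\|b-(f_0-c_0)\|\le\theta r$, then for all $f\in K'$ and $\Sigma\in\mathcal S$,
$$\langle b,\Sigma(f-x)\rangle\ge r^2\big(1-\kappa(3\theta+2\theta^2)\big)>0.\tag{9}$$
Complete $z_1=f_0-c_0$ to a basis $z_1,\dots,z_d$, and attach to the node the arc
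$$c(s)=c_0+\alpha sz_1+\alpha^2\sum_{l=2}^ds^{3^{l-1}}z_l,\qquad0\le s\le1.$$
For small $\alpha>0$, it stays within $\theta r$ of $c_0$ and is descending for $K'$, by (9). No nonzero polynomial of degree at most two vanishes on this arc, because distinct monomials of degree at most two in $s,s^3,s^9,\dots$ are distinct powers of $s$.

Since $K'$ is compact and totally disconnected, it splits into disjoint nonempty compact sets $K_1,\dots,K_N$ of diameter at most $0.4\,\theta r$. Choose $f_j\in K_j$ and put $c_j=(c(1)+f_j)/2$. Then $0.4r\le\|f_j-c_j\|\le0.6r$, so the triples $(K_j,f_j,c_j)$ are nodes. They are the children of the given node. The segment from $c(1)$ to $c_j$ is descending for $K_j$, by (9) applied with each point of the segment in the role of $c_0$.

It remains to make GF choose the correct child.

**Lemma 11.** *Given a node and a nondegenerate compact interval $U$, there are $L\ge1$, disjoint nondegenerate closed intervals $U_1,\dots,U_N\subset U$, and a smooth map $\Phi$ on $[0,L]\times U$ with the following properties.*

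1. *The map $\Phi(u,v)$ is within $\theta r$ of $c(u/L)$, and equals it near $u=0$ and $u=L$.*
2. *For $f\in K_j$ and $\Sigma\in\mathcal S$, a trajectory starting at $u=0$ with $v$ in the middle half of $U$ keeps $v$ in the interior of $U$, and reaches $u=L$ with $v$ in the middle half of $U_j$.*

*Proof.* Center $U$ at $0$ and put $s=u/L$. For a vector function $a$ and a scalar function $b$, both smooth and compactly supported in $(0,1)$, let
$$\Phi(u,v)=c(s)+L^{-2}\big(\tfrac12v^2a(s)+v\,b(s)c'(s)\big).$$
For large $L$, property 1 holds and $\dot u>0$ on the rectangle. Dividing the two equations of GF gives
$$\frac{dv}{ds}=\langle a(s),h_s\rangle v+b(s)+O(L^{-2}),\qquad h_s=\frac{\Sigma(f-c(s))}{\langle c'(s),\Sigma(f-c(s))\rangle},\tag{10}$$
uniformly in $(f,\Sigma)\in\Omega=K'\times\mathcal S$. By Grönwall's inequality, it suffices to obtain property 2, with a margin, for the linear equation without the error term.

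For an open interval $T\subset(0,1)$, let $V_T$ be the closure in $C(\Omega)$ of the functions $\int\langle a(s),h_s\rangle\,ds$ with $a$ supported in $T$. A signed measure $\mu$ on $\Omega$ annihilates $V_T$ exactly when $\int h_s\,d\mu=0$ for all $s\in T$. This integral is analytic in $s$, since the denominator of $h_s$ is bounded away from zero on a complex neighborhood of $[0,1]$, uniformly on $\Omega$. By Hahn–Banach, $V_T=V$ is therefore independent of $T$.

Suppose that $V$ does not separate $(f,\Sigma)$ from $(\tilde f,\tilde\Sigma)$. Then $h_s$ takes the same value at these two points for all $s$, so
$$\Sigma(f-x)\wedge\tilde\Sigma(\tilde f-x)=0$$
for all $x$ on the arc. The left side has degree at most two in $x$, so it vanishes identically. Substituting $x=f-tz$ and taking the coefficient of $t$, we get $\Sigma z\wedge\tilde\Sigma(\tilde f-f)=0$ for every $z$. As $d\ge2$, this forces $\tilde f=f$.

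The linear span of the functions $\exp\varphi$, $\varphi\in V$, is an algebra containing the constants. By Stone–Weierstrass and the previous paragraph, its closure contains every continuous function of $f$ alone. In particular, there are $\beta_q\in\mathbb R$ and $\varphi_q\in V$ such that
$$\Big|\sum_{q=1}^Q\beta_q\exp\varphi_q(f,\Sigma)-j\Big|<\frac1{10}\qquad\text{for }f\in K_j,\ \Sigma\in\mathcal S.$$

Put $\varphi_{Q+1}=0$ and divide $(\frac12,1)$ into $2Q$ consecutive intervals. On interval $2q-1$, take $a=0$ and let $b$ be $\epsilon$ times a fixed bump of integral $\beta_q$. This adds $\epsilon\beta_q$ to $v$. On interval $2q$, take $b=0$ and choose $a$ so that $\int\langle a,h_s\rangle\,ds$ approximates $\varphi_q-\varphi_{q+1}$ uniformly. This multiplies $v$ by approximately $\exp(\varphi_q-\varphi_{q+1})$.

The exponents telescope. With sufficiently good approximations, the solution with $v(\frac12)=0$ thus satisfies $|v(1)-\epsilon j|<\epsilon/9$ for $f\in K_j$, and it is $O(\epsilon)$ throughout. Choose $\epsilon>0$ so small that these solutions and the intervals $U_j=[\epsilon(j-\frac13),\epsilon(j+\frac13)]$ lie in the middle half of $U$.

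On $(0,\frac12)$, take $b=0$ and $a=-\chi c'$, where $\chi\ge0$ is a bump with a large integral. Since $\langle c',h_s\rangle=1$, this contracts the initial value by the factor $\exp(-\int\chi)$. Its influence on $[\frac12,1]$ can therefore be made less than $\epsilon/100$. As $\frac19+\frac1{100}<\frac16$, property 2 holds with a margin. ∎

**Assembling the model.** Place the rectangle of the root at $u=0$, with $U=[-1,1]$. To the right side of each node's rectangle, attach connecting rectangles of length $1$ with vertical sides $U_j$. Follow each of these by the rectangle of the corresponding child, constructed with $U=U_j$.

On a connecting rectangle, let $\Phi$ depend only on $u$ and trace the segment from $c(1)$ to $c_j$. Modify this path near its ends and reparameterize it, so that it continues the two adjacent arcs smoothly. It can be kept descending for $K_j$, because descent is an open condition and the admissible velocities at a point form a convex cone. On such a rectangle, $v$ stays constant and $u$ increases.

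Descendants of different children occupy disjoint horizontal strips, and each generation advances $u$ by at least $1$. The rectangles thus form a locally finite family. Their union is closed, and $\Phi$ extends smoothly near each of its points. A partition of unity extends $\Phi$ to a $C^\infty$ map on $\mathbb R^2$.

For $f\in K$ and $\Sigma\in\mathcal S$, the trajectory passes in turn through the rectangles of all nodes containing $f$. On the rectangle of a node and the following connecting rectangle, its error is at most $2r$. Since $r$ is multiplied by at most $0.6$ in each generation, $\Phi(w(t))\to f$. ∎
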